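# Minimax Dose-Response Estimation with an Estimated Sufficient Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose-response curve can be estimated by reducing the covariates to a $d$-dimensional sufficient confounder and adjusting for the estimated reduction. We determine what the first step costs. Suppose that the reduction has uniform error $r_n$, and that the nuisance functions have smoothness $q$ in the treatment and $s\ge2$ in the reduced covariates. We prove that the pointwise minimax rate is
$$n^{-q/(2q+1)}+n^{-4sq/(4sq+dq+2s)}+r_n^{\kappa}.$$
Here $\kappa=2$ for a prognostic-balancing sufficient confounder, and $\kappa=1$ for a balancing or general one. This is polynomially faster than the rate of Choi, Tang and Li (2026a) whenever theirs is slower than the first term. The condition $s\ge2$ is sharp: for each $s<2$ the formula fails when $d$ is large. Our estimator is asymptotically normal with the oracle variance, under rate conditions that are necessary apart from boundary cases. Finally, for generalized sliced inverse regression with a finite-rank regression operator, we obtain the oracle limit with no condition on $d$, $s$ or $r_n$.

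## 1 Introduction

Adjusting for many covariates is a central difficulty in estimating the effect of a continuous treatment. Doubly robust estimators of the dose-response curve (Kennedy et al., 2017; Colangelo and Lee, 2025) behave like a univariate regression when their nuisance estimators converge quickly, and nonparametric nuisance estimators are slow in high dimensions.

Choi, Tang and Li (2026a), henceforth CTL, replace the covariate $X$ by a nonlinear sufficient confounder $z(X)\in\mathbb R^d$, estimated by generalized sliced inverse regression (GSIR; Lee et al., 2013). Their theory uses the first stage through the bound $\sup_x\|\hat z(x)-z(x)\|=O_p(r_n)$. For $r_n\asymp n^{-\delta}$, their inverse probability weighting and outcome regression estimators converge, up to logarithms, at rate $n^\theta$, where
$$\theta=\max\Big\{-\frac{q}{2q+1},\ -\frac{s\delta}{s+1},\ -\frac{2s\delta q}{q(d+s+2)+s},\ -\frac{sq}{sq+dq+s}\Big\}.\tag{1.1}$$
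They also prove asymptotic normality of an augmented inverse probability weighting (AIPW) estimator, under conditions that couple $\delta$, $s$ and $d$. They give no lower bounds. This paper finds the best possible exponent and the weakest rate conditions.

Several lines of work are closely related. Mammen et al. (2012), Lee (2018) and Wu et al. (2026) give expansions and upper bounds for regressions and partial means with generated covariates. The omitted variable formula of Chernozhukov et al. (2022) shows that adjusting for a representation shifts the estimand by a product of two errors; see also Clivio et al. (2026) and Aradillas Fernández et al. (2026). That formula suggests the term $r_n^2$. It does not say how well the shifted estimand can be estimated, because $\hat z(X)$ need not have a density and regressions on it need not be smooth. Rough designs do slow down related problems (Aronow and Lopatto, 2026; Hou and Li, 2026).

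For covariates observed without error, Bonvini and Kennedy (2026) apply higher-order influence functions (Robins et al., 2008, 2017) to the dose-response curve and leave the minimax rate open. Kennedy et al. (2024) obtain a rate of the same form as our first two terms for conditional effects of a binary treatment. Our concern is what happens when the covariates are themselves estimated.

We make four contributions. First, we find the minimax rate for each of the three types of sufficient confounder in CTL, without logarithmic factors. Second, we show that the formula requires $s\ge2$. Third, we prove asymptotic normality under separate conditions on the smoothness and on the first stage. Finally, we show that the finite-rank assumption behind the GSIR rate of Choi, Tang and Li (2026b) makes both conditions unnecessary.

Section 2 describes the models and Section 3 the estimator. Section 4 gives the convergence rates, and Section 5 the asymptotic distributions. Section 6 discusses the remaining questions. All proofs are in the Appendices.

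## 2 Dose-Response Curve and Estimated Sufficient Confounders

We observe $n$ independent copies of $O=(Y,T,X)$, where $T\in[0,1]$ and $X$ takes values in a known set $\Omega_X\subset\mathbb R^p$. The target is the mean potential outcome $\mu(t)=E\{Y(t)\}$ at a fixed $t\in(0,1)$.

Let $B(c)$ be the closed ball of radius $c$ about the origin of $\mathbb R^d$. Let $\mathcal C^s(C)$ be the Hölder ball of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C$, the highest ones being Hölder with exponent $s-\lceil s\rceil+1$ and constant $C$. We fix a constant $C_0\ge1$.

### 2.1 Identification and Regularity Conditions

**Assumption 1.** We have $Y=Y(T)$ and $Y(u)\perp\!\!\!\perp T\mid X$ for all $u$. Moreover, $C_0^{-1}\le f_{T|X}\le C_0$ and $E\{\exp(|Y|/C_0)\mid T,X\}\le2$.

Following CTL, we call $Z=z(X)\in\mathbb R^d$ a *sufficient confounder* if $Y(u)\perp\!\!\!\perp T\mid Z$ for all $u$. It is *balancing* if $T\perp\!\!\!\perp X\mid Z$, and *prognostic-balancing* if $(Y,T)\perp\!\!\!\perp X\mid Z$. Under Assumption 1, each property implies the preceding one.

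Write $g_{T,Z}(u,v)=E(Y\mid T=u,Z=v)f_{T,Z}(u,v)$, and set
$$f=f_{T,Z}(t,\cdot),\qquad g=g_{T,Z}(t,\cdot),\qquad m=g/f,\qquad a=f_Z/f.$$
Thus $m$ is the outcome regression and $a$ is the inverse propensity density at $t$. By Theorem 2.1 of CTL, $\mu(t)=E\{m(Z)\}$ for every sufficient confounder. We understand this identity with the smooth versions specified next.

**Assumption 2.** The set $\Omega_Z=z(\Omega_X)$ is compact and convex, with $B(2/C_0)\subset\Omega_Z\subset B(C_0)$.

**Assumption 3.** The functions $f_Z$, $f$ and $g$ extend from $\Omega_Z$ to members of $\mathcal C^s(C_0)$ on $B(2C_0)$, with $f_Z,f\ge1/C_0$. For every $v\in\Omega_Z$, the functions $f_{T,Z}(\cdot,v)$ and $g_{T,Z}(\cdot,v)$ belong to $\mathcal C^q(C_0)$.

Assumption 2 is used for boundary correction, and $\Omega_Z$ is not assumed known. The indices $q,s>0$ play the role of the kernel orders in CTL. A symmetric kernel has order at least two.

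### 2.2 Three Models for the First Stage

As in CTL, we require of the first-stage estimator only that
$$\sup_{x\in\Omega_X}\|\hat z(x)-z(x)\|=O_p(r_n),\qquad r_n\to0.\tag{2.1}$$

To ask what can be achieved from this information, we adopt the structure-agnostic viewpoint of Balakrishnan et al. (2023). Fix a known function $\hat z$. Let $\mathcal P_{\rm suf}(r)$ contain the laws that satisfy Assumptions 1–3 for some sufficient confounder with $\sup_x\|\hat z(x)-z(x)\|\le r$. Define $\mathcal P_{\rm bal}(r)$ and $\mathcal P_{\rm pb}(r)$ in the same way for balancing and prognostic-balancing confounders.

Put $\kappa=1$ for the first two models and $\kappa=2$ for the third, and let
$$e_{1n}=n^{-q/(2q+1)},\qquad e_{2n}=n^{-4sq/(4sq+dq+2s)},\qquad e_n(r)=e_{1n}+e_{2n}+r^\kappa.$$

## 3 A Multiscale AIPW Estimator

We add second- and third-order corrections to the AIPW estimator. Expanding to third order and discarding products of fine-scale terms goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008, 2017). Using a separate fold for each factor follows Newey and Robins (2018). We arrange the corrections so that their expectation is again that of an AIPW score, up to a small error. This preserves orthogonality to the first-stage error.

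### 3.1 Kernels and Bandwidths

Let $t_*=\min(t,1-t)$. Let $K$ be bounded and supported in $[-t_*,t_*]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k<q$. We write $K_h=h^{-1}K\{(T-t)/h\}$ for $0<h\le1$.

For the reduced covariates we use a kernel modelled on averaged Taylor polynomials (Dupont and Scott, 1980). Let $\omega$ be a smooth density supported in $B(1/C_0)$. Let $\{P_k\}$ be an orthonormal basis, in $L_2(\omega)$, of the polynomials of degree less than $s$. Define
$$L(v,v')=\omega(v')\sum_kP_k(v)P_k(v'),\qquad L_b(v,v')=b^{-d}L\{v,\ v+(v'-v)/b\}.$$

Given a target accuracy $\epsilon\in(0,1]$, put
$$\nu=2+\frac1q+\frac ds,\qquad c_*=\frac1{4(\nu+1)},\qquad \iota=\min\Big(1,\frac{qd}{2s}\Big),\qquad J=\Big\lfloor\Big(\frac14-c_*\Big)\log_2\frac1\epsilon\Big\rfloor.$$
For $j=0,\dots,J$, define
$$u_j=2^{J-j}\epsilon^{1/2},\qquad h_j=u_j^{1/q},\qquad b_j=u_j^{1/s},\qquad \tilde h_j=\{2^{-(1+\iota)(J-j)}\epsilon^{1/2}\}^{1/q}.$$
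We abbreviate $\eta=u_0$ and $b=b_J$.

### 3.2 Sample Splitting and the Estimator

Split the sample into five equal folds, with empirical means $\mathbb P_0,\dots,\mathbb P_4$.

**Step 1.** Compute $\hat z$ on fold 0; condition (2.1) refers to this estimator. Let $\hat Z=\hat z(X)$, and let $\hat\Omega$ be the convex hull of $\hat z(\Omega_X)$. If $\hat\Omega\not\subset B(2C_0)$, return zero.

**Step 2.** Compute
$$\check f_Z(v)=\mathbb P_1L_{b_0}(v,\hat Z),\qquad \check f(v)=\mathbb P_1\{K_{h_0}L_{b_0}(v,\hat Z)\},\qquad \check g(v)=\mathbb P_1\{YK_{h_0}L_{b_0}(v,\hat Z)\}.$$
Replace each by a function on $B(2C_0)$ that obeys the corresponding bounds in Assumption 3 and minimizes the uniform distance on $\hat\Omega$ to within $\eta$. Selecting from a countable dense set makes this step measurable. Call the results $\hat f_Z,\hat f,\hat g$, and put $\hat a=\hat f_Z/\hat f$ and $\hat m=\hat g/\hat f$.

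**Step 3.** Define
$$D_{1,h}=1-K_h\hat a(\hat Z),\qquad D_{2,h}=K_h\{Y-\hat m(\hat Z)\},\qquad D_{3,h}=K_h,$$
and
$$\hat\alpha_j(v)=\frac{\mathbb P_2\{D_{1,h_j}L_{b_j}(v,\hat Z)\}}{\hat f(v)},\qquad \hat\beta_j(v)=\frac{\mathbb P_3\{D_{2,h_j}L_{b_j}(v,\hat Z)\}}{\hat f(v)}.$$
Write $\Delta\hat\alpha_j=\hat\alpha_j-\hat\alpha_{j-1}$ with $\hat\alpha_{-1}=0$, and likewise for $\hat\beta_j$. Let $\hat\Gamma=\sum_{j=0}^J(\Delta\hat\alpha_j)\hat\beta_{J-j}$.

**Step 4.** For a localization bandwidth $h$, compute
$$\begin{aligned}\hat\mu_0={}&\mathbb P_4\{\hat m(\hat Z)+\hat a(\hat Z)D_{2,h}\}\\
&+\sum_{j=0}^J\mathbb P_4\{D_{1,\tilde h_j}\Delta\hat\beta_j(\hat Z)+D_{2,\tilde h_j}\Delta\hat\alpha_j(\hat Z)\}-\int_{\hat\Omega}\hat\alpha_J\hat\beta_J\hat f\\
&+\int_{\hat\Omega}\hat\Gamma\hat f-\mathbb P_4\{D_{3,h_J}\hat\Gamma(\hat Z)\}.\end{aligned}\tag{3.1}$$
The estimator $\hat\mu(t)$ is the average of (3.1) over the five cyclic rotations of the folds.

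## 4 Minimax Convergence Rates

### 4.1 Upper and Lower Bounds

The first theorem gives the convergence rate of $\hat\mu(t)$.

**Theorem 4.1.** *Let $s\ge2$ and $h=n^{-1/(2q+1)}$.*

*(a) Suppose Assumptions 1–3 and (2.1) hold for a sufficient confounder of any of the three types. With $\epsilon=\min\{1,e_n(r_n)\}$,*
$$\hat\mu(t)-\mu(t)=O_p\big(n^{-q/(2q+1)}+n^{-4sq/(4sq+dq+2s)}+r_n^\kappa\big).\tag{4.1}$$

*(b) Let $\hat z$ be any fixed function, take $\epsilon=\min\{1,e_n(r)\}$, and clip $\hat\mu(t)$ to $[-C_0,C_0]$. Then each of the three models satisfies*
$$\sup_{P\in\mathcal P(r)}E_P|\hat\mu(t)-\mu(t)|\le Ce_n(r),$$
*where $C$ does not depend on $n$, $r$, $p$ or $\hat z$.*

For the lower bounds, we take $p>d$, $\Omega_X=[-1/2,1/2]^p$ and $\hat z(x)=(x_1,\dots,x_d)$. We take $C_0$ sufficiently large in terms of $q,s,d,t$.

**Theorem 4.2.** *Let $q,s>0$. There is $c>0$ such that, for each of the three models, all large $n$ and all $r\in[0,1/2]$,*
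$$\inf_{\tilde\mu}\sup_{P\in\mathcal P(r)}P\{|\tilde\mu-\mu(t)|\ge c\,e_n(r)\}\ge1/8.$$
*The infimum is over all estimators, including those that use the full covariates.*

Hence $e_n(r)$ is the minimax rate for $s\ge2$. CTL favor a prognostic-balancing reduction because a balancing one may inflate the variance. Theorems 4.1 and 4.2 show that the choice also changes the attainable rate.

### 4.2 Necessity of the Condition $s\ge2$

With less smoothness, the three sources of error can no longer be added.

**Theorem 4.3.** *Let $q>0$ and $0<s<2$. For every sufficiently large $d$, there are $c>0$ and $r_n\to0$ such that, for all large $n$,*
$$\inf_{\tilde\mu}\sup_{P\in\mathcal P_{\rm pb}(r_n)}P\{|\tilde\mu-\mu(t)|\ge n^c(e_{1n}+e_{2n}+r_n^2)\}\ge1/8.$$

In the proof, the first-stage error creates fine oscillations in the density of $\hat Z$. These interact with coarser oscillations of the nuisance functions. Detecting the interaction requires a cluster of four observations, and with high probability the sample contains no such cluster.

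### 4.3 Comparison with Existing Rates

For $r_n\asymp n^{-\delta}$ and $s\ge2$, the minimax exponent is
$$\theta^*=\max\Big\{-\frac q{2q+1},\ -\kappa\delta,\ -\frac{4sq}{4sq+dq+2s}\Big\}.$$
Its second and third entries are strictly smaller than the second and fourth entries of (1.1). Therefore $\theta^*<\theta$ unless $\theta=-q/(2q+1)$. Table 1 gives examples for two values of $\delta$ considered by CTL.

**Table 1.** Values of $-\theta$ and $-\theta^*$ for $q=s=2$. Larger values mean faster convergence.

| $\delta$ | Rate | $d=1$ | $d=2$ | $d=5$ | $d=10$ | $d=20$ |
|---|---|---|---|---|---|---|
| 1/4 | CTL, (1.1) | 1/6 | 1/7 | 1/10 | 1/15 | 1/25 |
| 1/4 | Minimax, $\kappa=1$ | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| 1/4 | Minimax, $\kappa=2$ | 2/5 | 2/5 | 2/5 | 2/5 | 4/15 |
| 1/3 | CTL, (1.1) | 2/9 | 4/21 | 2/15 | 4/45 | 4/75 |
| 1/3 | Minimax, $\kappa=1$ | 1/3 | 1/3 | 1/3 | 1/3 | 4/15 |
| 1/3 | Minimax, $\kappa=2$ | 2/5 | 2/5 | 2/5 | 2/5 | 4/15 |

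## 5 Asymptotic Distributions

The oracle AIPW score is $\psi_h=m(Z)+K_ha(Z)\{Y-m(Z)\}$. Its mean $\mu_h$ equals $\mu(t)+O(h^q)$. Throughout this section, $nh\to\infty$ and $h=O(n^{-1/(2q+1)})$. We also assume that $u\mapsto E(Y^2\mid T=u,Z)$ is almost surely continuous at $t$.

### 5.1 An Arbitrary First Stage

**Theorem 5.1.** *Suppose Assumptions 1–3 and (2.1) hold for a sufficient confounder, with $s\ge2$, and that*
$$s>\frac{qd}{4q+2},\qquad r_n^\kappa=o(n^{-q/(2q+1)}).\tag{5.1}$$
*Take $\epsilon=\max(r_n^\kappa,e_{1n}/\log n)$. Then*
$$\hat\mu(t)=\frac1n\sum_{i=1}^n\psi_h(O_i)+o_p\{(nh)^{-1/2}\},\qquad (nh)^{1/2}\{\hat\mu(t)-\mu_h\}\xrightarrow{d}N(0,V_t),\tag{5.2}$$
*where $V_t=\int K^2(u)\,du\cdot E\{a(Z)\operatorname{var}(Y\mid T=t,Z)\}$.*

This is the expansion and variance of Theorem 6.1 and Corollary 6.1 in CTL. For $q=2$ and a prognostic-balancing confounder, their kernel-based estimator requires $\delta>1/5$ and
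$$s>\max\Big(\frac1{5\delta-1},\ \frac{2d+4}{20\delta-3},\ \frac{2d}5\Big).$$
Condition (5.1) becomes $\delta>1/5$ and $s>d/5$. For example, at $s=2$ and $\delta=1/4$ their condition holds for no $d$, whereas (5.1) holds for all $d\le9$.

By Theorem 4.2, no estimator attains the oracle rate uniformly if $s<qd/(4q+2)$ or if $r_n^\kappa/e_{1n}\to\infty$. Thus (5.1) can be weakened only in its boundary cases.

### 5.2 GSIR with a Finite-Rank Regression Operator

The lower bounds apply when only the accuracy of the first stage is known. The assumptions used to prove that accuracy for GSIR contain more information.

Let $U=(Y,T)$. Let $\mathcal H_X$ and $\mathcal H_U$ be reproducing kernel Hilbert spaces with bounded continuous kernels. Denote the covariance operator of $X$ by $\Sigma$ and the cross-covariance operator by $\Sigma_{XU}$.

**Assumption 4.** The spaces $\mathcal H_X$ and $\mathcal H_U$ are dense in $L_2(P_X)$ and $L_2(P_U)$ modulo constants. Moreover, $\Sigma_{XU}=\Sigma R$ for a bounded operator $R$ of rank $d$ whose range is orthogonal to $\ker\Sigma$.

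These are Assumptions 1–4 and 7 of Choi, Tang and Li (2026b). We do not use their eigenvalue decay or source conditions. Here $z$ denotes a basis of the range of $R$.

We use three folds.

1. On the first fold, compute $\hat R=(\hat\Sigma+\ell_nI)^{-1}\hat\Sigma_{XU}$ with $\ell_n=n^{-1/2}\log n$. Let $\hat z_1,\dots,\hat z_d$ be the leading orthonormal eigenfunctions of $\hat R\hat R^*$.
2. On the second fold, regress $K_h$ and $YK_h$ on $(1,\hat z(X))$ by least squares. Let $\hat\pi$ be the first fit clipped to $[1/C_0,C_0]$. Let $\hat m$ be the second fit divided by $\hat\pi$ and clipped to $[-C_0,C_0]$.
3. On the third fold, average $\hat m+K_h(Y-\hat m)/\hat\pi$.

Let $\hat\mu_{\rm GSIR}(t)$ be the average over the three cyclic rotations.

**Theorem 5.2.** *Suppose Assumptions 1 and 4 hold. Suppose also that $f_{T|X}(\cdot\mid x)$ and $E(Y\mid T=\cdot,X=x)f_{T|X}(\cdot\mid x)$ belong to $\mathcal C^q(C_0)$ for all $x$. Then $Z$ is prognostic-balancing and $\hat\mu_{\rm GSIR}(t)$ satisfies (5.2), for every fixed $d$ and $p$.*

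No density for $Z$, smoothness index $s$, or rate (2.1) is assumed. The reason is that finite rank makes every conditional mean given $X$ affine in $Z$. For functions in $\mathcal H_U$ this is implicit in Lemma 2.3 of Choi, Tang and Li (2026b). Finite rank is therefore a substantive restriction, and Theorem 5.1 is the relevant result when it fails.

## 6 Discussion

Three questions remain. First, Theorem 4.3 rules out formula (4.1) for $s<2$, but does not identify the minimax rate there. Second, the estimator in Section 3 is tuned using $q$, $s$, $C_0$ and an upper bound on $r_n$. We have not studied adaptation or finite-sample performance. Third, Theorem 4.1 uses a uniform first-stage bound. An $L_2$ bound would allow $\hat Z$ to concentrate on small sets, which our variance calculation does not cover.

## Appendix A: Proofs of Theorems 4.1 and 5.1

We condition on fold 0 and assume that
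$$\sup_x\|\hat z(x)-z(x)\|\le r,\qquad r^\kappa\le C_1\epsilon,\qquad \max(e_{2n},e_{1n}/\log n)\le\epsilon\le\epsilon_0.\tag{A.1}$$
The small constant $\epsilon_0$ and all implied constants depend only on $q,s,d,t,C_0,C_1$ and the kernels.

**Proposition A.1.** *Let $s\ge2$ and assume (A.1). There is an event determined by fold 1, of probability at least $1-C/n$, on which*
$$\big[E\{(\hat\mu_0-\mathbb P_4\psi_h)^2\mid\text{fold 1}\}\big]^{1/2}\lesssim\epsilon+\epsilon^{1/4}\{h^q+(nh)^{-1/2}\}.$$

### A.1 Preliminaries

We have $\epsilon^{1/4+c_*}/2\le\eta\le\epsilon^{1/4+c_*}$ and $c_*<1/12$. Since $s\ge2$,
$$\epsilon^{1/3}\lesssim\eta\le\epsilon^{1/4}\le b,\qquad (J+1)\eta\lesssim\epsilon^{1/4},\qquad r\lesssim\epsilon^{1/2},\qquad \frac rb\lesssim\begin{cases}\epsilon^{3/4},&\kappa=1,\\ \epsilon^{1/4},&\kappa=2.\end{cases}\tag{A.2}$$
Also $\epsilon\ge e_{2n}\ge n^{-4/(\nu+2)}$, so
$$nh_0b_0^d\eta^2=n\eta^\nu\gtrsim n\epsilon^{(\nu+1)/4}\ge n^{1/(\nu+2)}.\tag{A.3}$$

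The convex set $\Omega^+=\Omega_Z+B(r)$ contains $\hat\Omega$, and $\Omega_Z\subset\hat\Omega+B(r)$. By Steiner's formula, the symmetric difference of $\hat\Omega$ and $\Omega_Z$ has volume $O(r)$. For functions on $\Omega^+$ we use the submultiplicative norm
$$\|\phi\|_*=\|\phi\|_\infty+b\operatorname{Lip}(\phi).$$
Integrals without a stated domain are over $\Omega_Z$.

For $v\in\Omega^+$, the support of $L_{b_j}(v,\cdot)$ lies in $(1-b_j)v+b_jB(1/C_0)$. This set is contained in $\Omega_Z$, by convexity and because $r\le b/C_0$ for small $\epsilon_0$. For $i,k\in\{0,1\}$,
$$\|\partial_v^i\partial_{v'}^kL_{b_j}(v,v')\|\lesssim b_j^{-i-k}\chi_j(v-v'),\qquad \chi_j(v)=b_j^{-d}\,1\{\|v\|\le Cb_j\}.\tag{A.4}$$

Put $S_j\phi(v)=\int L_{b_j}(v,v')\phi(v')\,dv'$. A change of variables shows that $S_j$ reproduces polynomials of degree less than $s$. Subtracting the Taylor polynomial at the point of evaluation and using (A.4) gives
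$$\|S_j\phi-\phi\|_*\lesssim u_j\quad\text{for }\phi\in\mathcal C^s(C),\qquad\text{and}\qquad\|S_j\phi\|_*\lesssim\|\phi\|_\infty.\tag{A.5}$$

By Assumption 1,
$$E(|D_{k,h}|\mid X)\lesssim1,\qquad E(D_{k,h}^2\mid X)\lesssim h^{-1}.\tag{A.6}$$
Let $\mathcal G=\sigma(Z)$ if $\kappa=1$, and $\mathcal G=\sigma(X)$ if $\kappa=2$. Smoothness in the treatment gives
$$E(K_h\mid\mathcal G)=1/a(Z)+O(h^q),\qquad E(YK_h\mid\mathcal G)=m(Z)/a(Z)+O(h^q).\tag{A.7}$$

**Lemma A.2.** *Let $A$ and $M$ be bounded functions of $X$. Put $\psi_h(A,M)=M+K_hA(Y-M)$, $\bar A=A-a(Z)$, $\bar M=M-m(Z)$ and $e^2=E(\bar A^2+\bar M^2)$. Then $E\{\psi_h(A,M)-\psi_h\}^2\lesssim e^2/h$. If $A$ and $M$ are $\mathcal G$-measurable, then also $|E\psi_h(A,M)-\mu_h|\lesssim h^qe+e^2$.*

*Proof.* We have
$$\psi_h(A,M)-\psi_h=\bar M\{1-K_ha(Z)\}+\bar AK_h\{Y-m(Z)\}-K_h\bar A\bar M.$$
The first claim follows from Assumption 1, and the second from (A.7). ∎

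**Lemma A.3.** *With probability at least $1-C/n$, we have $|\hat f-f|+|\hat a-a|+|\hat m-m|\lesssim\eta$ on $\Omega^+$.*

*Proof.* We treat $\check g$; the arguments for $\check f$ and $\check f_Z$ are the same. By (A.4), replacing $\hat Z$ with $Z$ changes the mean of $\check g(v)$ by $O(r/b_0)$, since only an event of probability $O(b_0^d)$ contributes. By (A.2), $r/b_0\lesssim\epsilon^{1/2}\eta^{-1/2}\lesssim\eta$. After the replacement, the bias is $O(\eta)$ by (A.5) and (A.7).

The $k$th absolute moment of a summand is at most $k!\,C^k(h_0b_0^d)^{1-k}$. Bernstein's inequality therefore bounds the probability of a deviation larger than $\eta$ by $2\exp(-cnh_0b_0^d\eta^2)$. By (A.3), we may take a union bound over a grid of polynomially small mesh. On the event $\max_i|Y_i|\le n$, the Lipschitz constants of $\check g$ and its mean are polynomial in $n$. So the bound extends from the grid to $\hat\Omega$.

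The true functions are feasible in Step 2, so the projected estimators also have error $O(\eta)$ on $\hat\Omega$. Their errors have bounded Lipschitz constants, and every point of $\Omega^+$ is within $2r\lesssim\eta$ of $\hat\Omega$. Taking ratios completes the proof. ∎

From now on we also condition on fold 1 and work on this event. Define
$$\rho_1=f(a-\hat a),\qquad\rho_2=f(m-\hat m),\qquad\rho_3=f,\qquad\alpha=\rho_1/\hat f,\qquad\beta=\rho_2/\hat f.$$
All these functions lie in $\mathcal C^s(C)$. The next lemma controls the effect of the generated covariate.

**Lemma A.4.** *Let $\phi$ be Lipschitz on $\Omega^+$, and let $\pi_\phi$ be the probability that $Z$ is within distance $r$ of its support. For all $h,h'\in(0,1]$:*

*(a) for $k=1,2$, $\ |E\{D_{k,h}\phi(\hat Z)\}-\int\rho_k\phi|\lesssim(h^q+\epsilon^{1/2})\|\phi\|_*\pi_\phi$;*

*(b) $|E\{D_{3,h}\phi(\hat Z)\}-\int\rho_3\phi|\lesssim(h^q+\epsilon^{1/4})\|\phi\|_*$;*

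*(c) for $k=1,2,3$, $\ |E\{(D_{k,h}-D_{k,h'})\phi(\hat Z)\}|\lesssim(h^q+h'^q+\epsilon^{3/4})\|\phi\|_*$.*

*Proof.* Let $D^\circ_{k,h}$ be $D_{k,h}$ with $Z$ in place of $\hat Z$. Then $E(|D_{k,h}-D^\circ_{k,h}|\mid X)\lesssim r$, and (A.7) gives $E(D^\circ_{k,h}\mid\mathcal G)=\rho_k(Z)/f_Z(Z)+O(h^q)$. Hence
$$E\{D_{k,h}\phi(\hat Z)\}-\int\rho_k\phi=E[D^\circ_{k,h}\{\phi(\hat Z)-\phi(Z)\}]+O\{(r+h^q)\|\phi\|_\infty\pi_\phi\}.$$
The first term on the right is always $O\{(r/b)\|\phi\|_*\pi_\phi\}$. By (A.2), this proves (b), and it proves (a) and (c) when $\kappa=1$.

Now let $\kappa=2$. For $k=1,2$ we have $E(D^\circ_{k,h}\mid X)=O(\eta+h^q)$. The first term is therefore $O\{(\eta+h^q)(r/b)\|\phi\|_*\pi_\phi\}$, and (a) follows from $\eta\le b$. Finally, (A.7) gives $E(D_{k,h}-D_{k,h'}\mid X)=O(h^q+h'^q)$, which proves (c). ∎

Let $\alpha_j=E\hat\alpha_j$, $\beta_j=E\hat\beta_j$ and $\Gamma=E\hat\Gamma$. Since folds 2 and 3 are independent, $\Gamma=\sum_j(\Delta\alpha_j)\beta_{J-j}$.

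**Lemma A.5.** *We have $\|\alpha\|_*\lesssim\eta$ and $\|\alpha_j-\alpha\|_*+\|\Delta\alpha_j\|_*\lesssim u_j$, and the same bounds hold for $\beta$. Moreover, $\|\Gamma\|_*\lesssim\eta^2$ and $\|\Gamma-\alpha\beta\|_*\lesssim\epsilon^{3/4}$.*

*Proof.* Apply Lemma A.4(a) to $\phi=L_{b_j}(v,\cdot)$ and to the components of $b\,\partial_vL_{b_j}(v,\cdot)$. In each case $\|\phi\|_*\lesssim b_j^{-d}$ and $\pi_\phi\lesssim b_j^d$. Thus $\|\hat f\alpha_j-S_j\rho_1\|_*\lesssim u_j$, and (A.5) gives $\|\alpha_j-\alpha\|_*\lesssim u_j$.

Also by (A.5), $\|\rho_1\|_*\le\|S_0\rho_1\|_*+\|\rho_1-S_0\rho_1\|_*\lesssim\eta$. This bounds $\alpha$ and then every $\Delta\alpha_j$, including $j=0$. The proof for $\beta$ is identical.

It follows that $\|\Gamma\|_*\lesssim\eta\sum_ju_j\lesssim\eta^2$. Finally,
$$\Gamma-\alpha\beta=\sum_j\Delta\alpha_j(\beta_{J-j}-\beta)+(\alpha_J-\alpha)\beta.$$
Since $u_ju_{J-j}=\eta\epsilon^{1/2}$, its norm is $O\{(J+1)\eta\epsilon^{1/2}\}=O(\epsilon^{3/4})$. ∎

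### A.2 Proof of Proposition A.1

**Bias.** Write $\approx$ for equality up to $O(\epsilon+\epsilon^{1/4}h^q)$. We take expectations in (3.1) and make three replacements.

- Replace each $\tilde h_j$ by $h$. By Lemmas A.4(c) and A.5, the cost is of order $\sum_j(\tilde h_j^q+h^q+\epsilon^{3/4})u_j\approx0$, because $\tilde h_j^qu_j=2^{-\iota(J-j)}\epsilon$.
- Replace $D_{3,h_J}$ by $D_{3,h}$. The cost is of order $(\epsilon^{1/2}+h^q)\eta^2\approx0$.
- Replace $\hat\Omega$ by $\Omega_Z$. The cost is of order $r\eta^2\approx0$.

The sum over $j$ now telescopes. With functions inside expectations evaluated at $\hat Z$,
$$E\hat\mu_0\approx E\{\hat m+\hat aD_{2,h}+D_{1,h}\beta_J+D_{2,h}\alpha_J-K_h\Gamma\}+\int(\Gamma-\alpha_J\beta_J)\hat f.$$

Apply Lemma A.4(a) to $\beta_J-\beta$ and $\alpha_J-\alpha$, whose norms are $O(\epsilon^{1/2})$. Apply Lemma A.4(b) to $\Gamma-\alpha\beta$. Since $\rho_1=\hat f\alpha$ and $\rho_2=\hat f\beta$, collecting the integrals gives
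$$\begin{aligned}E\hat\mu_0\approx{}&E\{\hat m+\hat aD_{2,h}+D_{1,h}\beta+D_{2,h}\alpha-K_h\alpha\beta\}\\&-\int\hat f(\alpha_J-\alpha)(\beta_J-\beta)+\int(\hat f-f)(\Gamma-\alpha\beta).\end{aligned}$$
Both integrals are $O(\epsilon)$.

The expression in braces is exactly $\psi_h\{a^*(\hat Z),m^*(\hat Z)\}$, where $a^*=\hat a+\alpha$ and $m^*=\hat m+\beta$. These two functions have bounded Lipschitz constants, and
$$a^*-a=\frac{(a-\hat a)(f-\hat f)}{\hat f}=O(\epsilon^{1/2}),\qquad m^*-m=\frac{(m-\hat m)(f-\hat f)}{\hat f}=O(\epsilon^{1/2}).$$
If $\kappa=2$, apply Lemma A.2 directly, with $e\lesssim\epsilon^{1/2}+r\lesssim\epsilon^{1/2}$. If $\kappa=1$, first replace $\hat Z$ by $Z$ at a cost $O(r)=O(\epsilon)$, and then apply the lemma. In both cases $E\hat\mu_0\approx\mu_h$.

**Variance.** By Lemma A.2, the first line of (3.1) minus $\mathbb P_4\psi_h$ has variance $O\{\eta^2/(nh)\}$.

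Every other summand is the average of a kernel $H$ over one observation $O_k$ from each of two or three of the folds $k=2,3,4$. By the Hoeffding decomposition, its variance is at most a constant times $\sum_{S\ne\emptyset}v_S$, where $S$ ranges over sets of those folds and
$$v_S=n^{-|S|}E\big[\{E(H\mid O_k,\ k\in S)\}^2\big].$$

We use two facts. First, the contribution of one observation to $\hat\alpha_j(v)$, $\hat\beta_j(v)$ or their increments is at most $G_j\chi_j(v-\hat Z)$ in absolute value, where $E(G_j\mid X)\lesssim1$ and $E(G_j^2\mid X)\lesssim1/h_j$. This follows from (A.4) and (A.6). Second, Lebesgue measure and the law of $\hat Z$ both give mass $O(b_j^d)$ to balls of radius $O(b_j)$, since $r\le b$.

Put $\sigma^2=(n^2h_J^2b^d)^{-1}$. The inequality $\epsilon\ge e_{2n}$ is equivalent to $\sigma\le\epsilon$.

For $\mathbb P_4\{D_{1,\tilde h_j}\Delta\hat\beta_j(\hat Z)\}$, the two facts and Lemma A.5 give
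$$v_{\{4\}}\lesssim\frac{u_j^2}{n\tilde h_j},\qquad v_{\{3\}}\lesssim\frac1{nh_j},\qquad v_{\{3,4\}}\lesssim\frac1{n^2\tilde h_jh_jb_j^d}\le2^{-(J-j)d/(2s)}\sigma^2.$$
The last inequality uses $\iota/q\le d/(2s)$. The term containing $\Delta\hat\alpha_j$ is symmetric. For $\int_{\hat\Omega}\hat\alpha_J\hat\beta_J\hat f$, each singleton contributes $O\{1/(nh_J)\}$, and $v_{\{2,3\}}\lesssim\sigma^2$.

Next consider $\mathbb P_4\{K_{h_J}(\Delta\hat\alpha_j\hat\beta_i)(\hat Z)\}$ with $i=J-j$. Each singleton contributes $O\{1/(nh_J)\}$. Since $\beta_i$ and $\Delta\alpha_j$ are $O(\eta)$,
$$v_{\{2,4\}}+v_{\{3,4\}}\lesssim\eta^2\sigma^2.$$
With $\bar b=\max(b_i,b_j)$, integrating out $O_4$ leaves at most
$$C\,G_j(O_2)G_i(O_3)\,\bar b^{-d}\,1\{\|\hat Z_2-\hat Z_3\|\le C\bar b\}.$$
Using $h_ih_j=h_0h_J=2^{J/q}h_J^2$, $b_ib_j=b_0b$ and (A.3), we obtain
$$v_{\{2,3\}}\lesssim\frac1{n^2h_ih_j\bar b^d}\le2^{-J/q}\sigma^2,\qquad v_{\{2,3,4\}}\lesssim\frac1{n^3h_Jh_ih_jb_i^db_j^d}=\frac{\sigma^2}{nh_0b_0^d}\lesssim\eta^2\sigma^2.$$
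The integral $\int_{\hat\Omega}(\Delta\hat\alpha_j)\hat\beta_i\hat f$ obeys the same bounds for $S\subset\{2,3\}$.

We now add standard deviations, using $\tilde h_j\ge\epsilon^{1/q}$ and $h_J=\epsilon^{1/(2q)}$. The last two lines of (3.1) have standard deviation of order at most
$$\sigma\{1+(J+1)(\eta+2^{-J/(2q)})\}+\{\eta+(J+1)\epsilon^{1/(4q)}\}(n\epsilon^{1/q})^{-1/2}.$$
The first term is $O(\epsilon)$. For some $c\in(0,1)$, the second is at most $C\epsilon\cdot\epsilon^c(e_{1n}/\epsilon)^{1+1/(2q)}$. The factor multiplying $C\epsilon$ decreases in $\epsilon$ and is bounded at $\epsilon=e_{1n}/\log n$. So the second term is also $O(\epsilon)$. ∎

### A.3 Completion of the Proofs

*Proof of Theorem 4.1.* The oracle average has root mean squared error $O\{h^q+(nh)^{-1/2}\}=O(e_{1n})$.

For (a), condition (A.1) holds for all five rotations with probability arbitrarily close to one, once $C_1$ and then $n$ are large. Proposition A.1 gives the result.

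For (b), take $C_1=1$. After clipping, the exceptional events contribute $O(1/n)$ to the risk. If $\epsilon>\epsilon_0$, clipping alone gives the bound. ∎

*Proof of Theorem 5.1.* By (5.1), $e_{2n}$ is polynomially smaller than $e_{1n}$. Hence Proposition A.1 applies as above. Since $\epsilon=o(e_{1n})$ and $e_{1n}+h^q=O\{(nh)^{-1/2}\}$, averaging over the rotations gives the expansion in (5.2).

Dominated convergence gives $h\operatorname{var}(\psi_h)\to V_t$. Also $E|\psi_h|^3\lesssim h^{-2}$, so $n(h/n)^{3/2}E|\psi_h|^3\to0$. Lyapunov's theorem gives the normal limit. ∎

## Appendix B: Proofs of Theorems 4.2 and 4.3

We use mixtures over random signs, as in Birgé and Massart (1995) and Robins et al. (2009). Suppose two priors give laws of the sample at total variation distance at most $1/2$. Suppose that $\mu(t)\le\mu_0-\Theta$ under one prior and $\mu(t)\ge\mu_0+\Theta$ under the other, each with probability at least $7/8$. The two error probabilities of the test $1\{\tilde\mu>\mu_0\}$ sum to at least $1/2$. Hence any estimator errs by at least $\Theta$ with probability at least $1/8$ under some law.

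Write $w=(x_1,\dots,x_d)$ and $W=\hat z(X)$, and let $\mathbf e_1$ be the first coordinate vector. We take $Y\in\{-1,1\}$ and give densities of $(Y,T,X)$ at $(y,u,x)$ relative to the uniform law. Potential outcomes are generated by thresholding one independent uniform variable, so ignorability holds. Hölder functions on the cube extend to $\mathbb R^d$ with comparable norms and lower bounds. It therefore suffices to check Assumption 3 on the cube.

Fix a smooth $\varphi_0$ supported in $[-t_*,t_*]$, with $|\varphi_0|\le1$, $\varphi_0(0)=1$ and $\int\varphi_0=0$. Put $\varphi(u)=\varphi_0(u-t)$. Fix a nonzero smooth $\Phi$ supported in the open unit cube such that $|\Phi|\le1$ and $\phi=\partial_1\Phi$ satisfies $|\phi|\le1$. Then $\int\phi=0$. For a cube $Q$, let $\Phi_Q$ and $\phi_Q$ be the copies rescaled to $Q$ with unchanged heights.

### B.1 Proof of Theorem 4.2

Since $\mathcal P_{\rm pb}(0)\subset\mathcal P_{\rm pb}(r)\subset\mathcal P_{\rm bal}(r)\subset\mathcal P_{\rm suf}(r)$, the following four constructions suffice.

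**The term $e_{1n}$.** Take $z=\hat z$. Compare the density $1$ with $1+yh^q\varphi_0\{(u-t)/h\}$, where $h=cn^{-1/(2q+1)}$. The targets differ by $h^q$. The chi-squared divergence of the samples is at most $\exp(nh^{2q+1})-1$, which is small for small $c$.

**The term $e_{2n}$.** Again take $z=\hat z$. Let $\tau=ce_{2n}^{1/2}$, $h=\tau^{1/q}$ and $b=1/\lfloor\tau^{-1/s}\rfloor$. Partition the cube into cubes $Q$ of side $b$, with independent fair signs $\lambda_Q$. Compare the density $1$ with
$$1+(1-y)\Lambda_\lambda(u,w),\qquad \Lambda_\lambda(u,w)=\tau\varphi_0\{(u-t)/h\}\sum_Q\lambda_Q\phi_Q(w).$$
Here $f_{T,Z}=1+\Lambda_\lambda$ and $g_{T,Z}=-\Lambda_\lambda$ have bounded Hölder norms. Since $\int\Lambda_\lambda(t,w)\,dw=0$,
$$\mu(t)=\int\frac{\Lambda_\lambda^2(t,w)}{1+\Lambda_\lambda(t,w)}\,dw\gtrsim\tau^2.$$
With $\lambda'$ an independent copy of $\lambda$, one plus the chi-squared divergence is
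$$E\Big(1+2\iint\Lambda_\lambda\Lambda_{\lambda'}\Big)^n\le E\exp\Big(2n\iint\Lambda_\lambda\Lambda_{\lambda'}\Big)\le\exp(2n^2\tau^4h^2b^d).$$
The exponent is $O(n^2\tau^{4+2/q+d/s})$, which is small for small $c$.

**The term $r^2$ in $\mathcal P_{\rm pb}(r)$.** Divide the range of $x_{d+1}$ into $2n^2$ equal intervals, and give each an independent fair sign. Let $\lambda(x)$ equal that sign on the left half of the interval and its negative on the right half. For every choice of signs, $\lambda(X)$ is a fair sign independent of $W$ when $X$ is uniform. Put
$$z(x)=w+r\lambda(x)\zeta(w_1)\mathbf e_1,\qquad \zeta(w_1)=1/4-w_1^2.$$
The maps $w_1\mapsto w_1\pm r\zeta(w_1)$ are diffeomorphisms of $[-1/2,1/2]$ with derivatives in $[1/2,3/2]$. So the densities $f_\pm$ of $Z$ given $\lambda(X)=\pm1$ are uniformly smooth and bounded below.

Take the density $1+(1-y)z_1(x)\varphi(u)/2$, under which $X$ is uniform and $Z$ is prognostic-balancing. Compare it with the same formula for $z=\hat z$. The density is affine in $\lambda(x)$. Hence the mixture density and the null density agree on all samples in which no interval is used twice, and their total variation distance is at most $1/2$.

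Under both hypotheses $m(v)=-1+2/(2+v_1)$, whose second derivative in $v_1$ is bounded below by a positive constant. The targets therefore differ by at least $cr^2E\zeta^2(W_1)$.

**The term $r$ in $\mathcal P_{\rm bal}(r)$.** With the same $z$, take the density
$$\{1+z_1(x)\varphi(u)/2\}\{1+y\lambda(x)/2\}.$$
Then $Z$ is balancing, $g_{T,Z}(u,v)=\{1+v_1\varphi(u)/2\}\{f_+(v)-f_-(v)\}/4$ is uniformly smooth, and $\mu(t)=0$.

Averaging the density over the sign gives $1+w_1\varphi(u)/2+yr\zeta(w_1)\varphi(u)/4$. This law belongs to $\mathcal P_{\rm pb}(0)$, and its target is $rE\{\zeta(W_1)/(4+2W_1)\}\asymp r$. The total variation bound is the same as before. ∎

### B.2 Proof of Theorem 4.3

**Construction.** Let $\vartheta=(2-s)/6$. Partition the cube into coarse cubes $Q$ of side $\bar b\asymp n^{-(1+\vartheta)/d}$. Partition each of these into fine cubes $I$ of side $b\asymp n^{-(2-\vartheta)/d}$. Put
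$$\tau=\bar b^s,\qquad\gamma=(b/\bar b)^s,\qquad r_n=b\gamma.$$
All three tend to zero.

Draw independent fair signs $\xi_Q$, $\xi'_Q$ and $\lambda_I$. Under the prior $\Pi_\pm$, let $\omega_Q=1\{\xi_Q\xi'_Q=\pm1\}$. Define
$$F=\gamma\sum_Q\omega_Q\sum_{I\subset Q}\lambda_I\phi_I,\qquad G=\tau\sum_Q\xi_Q\phi_Q,\qquad G'=\tau\sum_Q\xi'_Q\phi_Q.$$
Take the density $1+F(w)+\varphi(u)G(w)+yG'(w)$ and the reduction
$$z(x)=w+b\gamma\sum_Q\omega_Q\sum_{I\subset Q}\lambda_I\Phi_I(w)\,\mathbf e_1.$$

**Membership in the model.** Clearly $\|z-\hat z\|\le r_n$. As a function of $w$, the map $z$ is a diffeomorphism of each fine cube, equal to the identity near its boundary. Its Jacobian is $1+F$, which is also the density of $W$. So $Z$ is uniform and prognostic-balancing, and
$$f_{T,Z}(u,\cdot)=1+\varphi(u)\,\frac G{1+F}\circ z^{-1},\qquad g_{T,Z}(u,\cdot)=\frac{G'}{1+F}\circ z^{-1}.$$

The function $G$ has bounded $\mathcal C^s$ norm. Let $N=\{G/(1+F)\}\circ z^{-1}-G$, and rescale a fine cube to unit size. In these coordinates $F$ and $z^{-1}-\mathrm{id}$ are $O(\gamma)$ together with their first two derivatives, and $G$ is $O(\tau)$ together with its first three. Thus $N$ and its first two derivatives are $O(\tau\gamma)=O(b^s)$.

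In the original coordinates, the derivatives of $N$ of order $k\le2$ are therefore $O(b^{s-k})$. Since $N$ vanishes near the boundaries of the fine cubes, it has bounded $\mathcal C^s$ norm. The same holds with $G'$ in place of $G$. Every law therefore lies in $\mathcal P_{\rm pb}(r_n)$.

**Separation.** Since $\int G'=0$,
$$\mu(t)=\int\frac{(1+F)G'}{1+F+G}=-\int\frac{GG'}{1+F+G}.$$
Given $\xi_Q$, the product $\xi_Q\xi'_Q$ is a fair sign. On a fine cube $I\subset Q$ it follows that
$$E_\pm\Big(\frac{\xi_Q\xi'_Q}{1+F+G}\ \Big|\ \xi_Q\Big)=\pm\frac{\gamma^2\phi_I^2}{2(1+G)\{(1+G)^2-\gamma^2\phi_I^2\}}.$$
Hence $E_\pm\mu(t)=\mp2\Theta$, where, because $b/\bar b\to0$,
$$\Theta\asymp\tau^2\gamma^2\sum_Q\sum_{I\subset Q}\int\phi_Q^2\phi_I^2\asymp b^{2s}.$$
The coarse cubes make independent contributions of size $O(\tau^2\bar b^d)$. So the prior standard deviation of $\mu(t)$ is $O(\tau^2\bar b^{d/2})$, which is $o(\Theta)$ for $d>4s$. Chebyshev's inequality gives the required separation.

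**Indistinguishability.** The mixture density of the sample factors over the coarse cubes. Within $Q$, expand the product of the individual densities, choosing from each observation one of the terms $1$, $F$, $\varphi G$ and $yG'$.

A monomial with no factor $F$ has the same mean under both priors. A monomial with a factor $F$ has mean zero unless two such factors come from the same fine cube. In that case it contains $\omega_Q=(1\pm\xi_Q\xi'_Q)/2$, and its two means can differ only if it also has a factor $G$ and a factor $G'$.

The two mixture densities therefore agree unless some coarse cube contains four observations, two of which share a fine cube. The density of $W$ is at most $2$, so this event has probability $O(n^4b^d\bar b^{2d})=O(n^{-\vartheta})$. The total variation distance tends to zero.

**Comparison of rates.** We have shown a lower bound of order $b^{2s}\asymp n^{-2s(2-\vartheta)/d}$. For large $d$, it is polynomially larger than both $e_{1n}$ and $e_{2n}=n^{-4s/(d+4s+2s/q)}$. It is also polynomially larger than $r_n^2$, because
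$$r_n/b^s=b/\bar b^s\asymp n^{-\{2-s-(s+1)\vartheta\}/d}$$
and $2-s-(s+1)\vartheta>0$. ∎

## Appendix C: Proof of Theorem 5.2

**Affine structure.** Let $\mathcal V=\operatorname{span}(1,z_1,\dots,z_d)\subset L_2(P_X)$. For $\phi\in\mathcal H_U$, the identity $\Sigma_{XU}=\Sigma R$ says that $\phi(U)-(R\phi)(X)$ is uncorrelated with every member of $\mathcal H_X$. By density of $\mathcal H_X$, we get $E\{\phi(U)\mid X\}\in\mathcal V$.

The space $\mathcal V$ is closed and conditional expectation is continuous. By density of $\mathcal H_U$, the conclusion extends to all $\phi\in L_2(P_U)$. Thus $Z$ is prognostic-balancing, and both $E(K_h\mid X)$ and $E(YK_h\mid X)$ lie in $\mathcal V$. The smoothness hypothesis gives (A.7) with $\mathcal G=\sigma(X)$, so Lemma A.2 remains valid.

**Estimation of $\mathcal V$.** Both empirical covariance operators have error $O_p(n^{-1/2})$ in operator norm (Fukumizu et al., 2007, Lemma 5). Hence $E_n=\hat\Sigma_{XU}-\hat\Sigma R$ has norm $o_p(\ell_n)$, and
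$$\hat R-R=(\hat\Sigma+\ell_nI)^{-1}(E_n-\ell_nR).$$
With probability tending to one, $\Sigma\preceq\hat\Sigma+\ell_nI$. On that event $\|\Sigma^{1/2}(\hat\Sigma+\ell_nI)^{-1}\|\le\ell_n^{-1/2}$, so
$$\|\Sigma^{1/2}(\hat R-R)\|=O_p(\ell_n^{1/2}).$$
The resolvent identity also gives
$$\|\hat R-R\|\le\ell_n^{-1}(\|E_n\|+\|\hat\Sigma-\Sigma\|\|R\|)+\|\ell_n(\Sigma+\ell_nI)^{-1}R\|=o_p(1).$$
The last norm tends to zero because $R$ has finite rank and range orthogonal to $\ker\Sigma$.

Write $\hat z_j=\hat R\hat v_j/\hat\sigma_j$, with unit singular vectors $\hat v_j$. The singular values $\hat\sigma_1,\dots,\hat\sigma_d$ converge in probability to positive limits. The functions $z_j^*=R\hat v_j/\hat\sigma_j$ therefore satisfy
$$\|\hat z_j-z_j^*\|_{\mathcal H_X}=o_p(1),\qquad\operatorname{var}_X\{\hat z_j(X)-z_j^*(X)\}=O_p(\ell_n).$$
So they form an asymptotically orthonormal basis of the range of $R$. On that finite-dimensional space, the standard deviation and the $\mathcal H_X$ norm are equivalent.

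Consequently, uniformly over $V\in\mathcal V$, the $L_2$ distance from $V$ to $\operatorname{span}(1,\hat z)$ is $O_p(\ell_n^{1/2})\|V\|_2$. Moreover, the regressors $(1,\hat z)$ are uniformly bounded. With probability tending to one, their Gram matrix has smallest eigenvalue bounded away from zero.

**The remaining two folds.** The responses $K_h$ and $YK_h$ have second moments $O(1/h)$. Their least squares fits are thus within $O_p\{(nh)^{-1/2}\}$ of their population projections. Their conditional means are bounded members of $\mathcal V$. Together with (A.7) and the clipping, this shows that $1/\hat\pi$ and $\hat m$ have $L_2$ errors $O_p(\varrho_n)$, where
$$\varrho_n=\ell_n^{1/2}+(nh)^{-1/2}+h^q\to0.$$

By Lemma A.2, $\hat\mu_{\rm GSIR}(t)$ differs from the oracle average by $O_p\{\varrho_n^2+\varrho_n(nh)^{-1/2}\}$. This is $o_p\{(nh)^{-1/2}\}$, because $(nh)^{1/2}\ell_n=h^{1/2}\log n\to0$ and $nh^{2q+1}=O(1)$. The normal limit follows as in Theorem 5.1. ∎
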